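# AN ELEMENTARY PROOF OF THE ASYMPTOTIC LAWS FOR CHANGE POINT ESTIMATION IN INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Frick, Hohage, and Munk on the rates of convergence and asymptotic normality of the least squares estimator of a piecewise parametric function $f$ in the model $Y=(\Phi f)(X)+\varepsilon$. The proof uses no empirical process theory. The errors enter the criterion through a random function of one real variable, and a weighted integral of this function controls the remainder for all parameter values at once. The argument covers every admissible kernel when the design converges at rate $n^{-1/2}$, and every admissible design when the kernel satisfies a mild continuity condition. A counterexample shows that the original statement needs a proviso of this kind and that the rate $n^{-1/2}$ is sharp.

*Key words and phrases:* Statistical inverse problems, change point analysis, least squares, asymptotic normality, quadratic approximation, discrepancy.

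## 1 Introduction

Suppose that a function $f_0$ on $[a,b]$ is observed indirectly, through

$$y_i=(\Phi f_0)(x_i)+\varepsilon_i,\quad i=1,\dots,n,\qquad (\Phi f)(x)=\int_a^b\varphi(x,y)f(y)\,dy. \tag{1.1}$$

The kernel $\varphi$ is known, and $f_0$ consists of $k+1$ parametric pieces separated by $k$ unknown change points. For step functions and convolution kernels, Boysen, Bruns, and Munk (2009) showed that the least squares estimator of the parameters is asymptotically normal at rate $n^{-1/2}$. Frick, Hohage, and Munk (2014, Theorem 3.1), cited below as FHM, extended this to general pieces and general kernels. Their theorem is the subject of this note.

The difficulty is that the least squares criterion need not be twice differentiable. Nor is it convex, so the elementary method of Hjort and Pollard (1993) does not apply. FHM obtain consistency from entropy bounds and a uniform law of large numbers (van de Geer (2000, Theorem 4.8)). For the rate and the limit law they invoke van der Vaart (1998, Theorem 5.23 and Corollary 5.53), which rest on chaining and peeling.

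We replace these tools by one observation. The errors enter the criterion only through the function

$$Z_n(y)=n^{-1/2}\sum_{i=1}^n\varepsilon_i\varphi(x_i,y).$$

Moving a change point $\tau$ by $h/\sqrt n$ amounts to integrating $Z_n$ over a short interval, and for any function $g$ and all $h>0$,

$$\int_{|y-\tau|\le h/\sqrt n}|g(y)|\,dy\le(1+h^2)\int\frac{|g(y)|}{1+n(y-\tau)^2}\,dy. \tag{1.2}$$

The integral on the right does not involve $h$, so a variance calculation bounds the left side for all $h$ simultaneously. The factor $1+h^2$ is absorbed by the quadratic part of the criterion. From probability theory we need only the variance of a sum, Markov's inequality and characteristic functions.

Several ingredients are classical. Applying the adjoint operator to the data is customary in inverse problems (see e.g. Mair and Ruymgaart (1996)), and (1.2) is the usual domination of a box by the Poisson kernel. Consistency is deduced from compactness as in Jennrich (1969). The passage from a quadratic approximation to the rate and the limit law follows Pollard (1985) and Sherman (1993). Our contribution is the direct proof of that approximation. No result of the papers just cited is used.

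We stress that the theorem of FHM, read literally, is false in two respects. First, asymptotic normality requires an interior true parameter. Second, their design assumption allows arbitrarily slow convergence, and for an irregular kernel all conclusions can then fail (Proposition 3.2). The theorem of van der Vaart on which they rely concerns open parameter sets and i.i.d. observations, where neither problem occurs. We prove the result in that whole setting, with no additional condition on the kernel, the pieces or the errors. We also cover dependent and fixed designs, up to the sharp threshold.

Section 2 fixes the setting, and Section 3 states the results and gives examples. The proofs are in the supplement that follows the references.

## 2 Definitions and assumptions

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{L^p}$ for the norm of $L^p([a,b])$ and $\operatorname{Lip}(g)$ for the Lipschitz constant of $g$. Further, $P_ng=n^{-1}\sum_ig(x_i)$ and $\|g\|_n^2=P_ng^2$, with the same convention for vectors in $\mathbb R^n$. Conditional expectation given the design is denoted by $E_X$. The letter $C$ stands for finite nonrandom constants that depend only on the model.

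### 2.2 Piecewise continuous parametric functions

Let $\Psi\subset\mathbb R^r$ be convex and compact. Let $\mathfrak f:[a,b]\times\Psi\to\mathbb R$ be continuous, with continuous gradient $\partial_\vartheta\mathfrak f$. We assume that $\mathfrak f(\cdot,\vartheta)$ and $\mathfrak f(\cdot,\vartheta')$ agree on a nonempty open interval only if $\vartheta=\vartheta'$.

Let $\Theta_k\subset\mathbb R^d$ be the convex compact set of all $\theta=(\vartheta^1,\tau_1,\dots,\tau_k,\vartheta^{k+1})$ with $\vartheta^j\in\Psi$ and $a=\tau_0\le\tau_1\le\dots\le\tau_{k+1}=b$. Put

$$f_\theta=\sum_{j=1}^{k+1}\mathfrak f(\cdot,\vartheta^j)\mathbf 1_{[\tau_{j-1},\tau_j)}.$$

The true function is $f_0=f_{\theta_0}$, and the components of $\theta_0$ are written $\vartheta_0^j$ and $\tau_j^0$. We say that $f_0$ has *exactly $k$ change points* if $a<\tau_1^0<\dots<\tau_k^0<b$ and $\vartheta_0^j\ne\vartheta_0^{j+1}$ for all $j$.

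### 2.3 Assumptions on the model

Assumptions A, B and C below are Assumptions A1, B and C of FHM.

**Assumption A (errors).** The $\varepsilon_i$ are i.i.d. with a fixed law of mean zero and variance $\sigma^2<\infty$.

**Assumption B (design).** The points $x_1,\dots,x_n\in[a,b]$, random or not, are independent of the errors. There is a probability density $s$ on $[a,b]$, bounded away from $0$ and $\infty$, with distribution function $S$, such that the order statistics satisfy

$$\nu_n:=\max_{i\le n}|i/n-S(x_{(i)})|=o_P(1).$$

Put $P_\infty g=\int gs\,dx$ and $D_n=\nu_n+1/n$. By monotonicity, the empirical distribution function $S_n$ satisfies $|S_n-S|\le D_n$. For Lipschitz $g$, integration by parts therefore gives Koksma's inequality

$$|P_ng-P_\infty g|=\Big|\int(S_n-S)g'\,dx\Big|\le D_n\|g'\|_{L^1}. \tag{2.1}$$

### 2.4 Integral operator

The kernel is jointly measurable, and the integral in (1.1) defines $\Phi f$ at every point $x$.

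**Assumption C (operator).**

i) $\Phi$ is bounded from $L^1$ to $L^\infty$, and from $L^\infty$ to the space of Lipschitz functions.

ii) The map $y\mapsto\varphi(\cdot,y)$ is continuous from $[a,b]$ to $L^2$. The map $\mu\mapsto\Phi\mu=\int\varphi(\cdot,y)\,d\mu(y)\in L^2$ is injective on signed measures that consist of an $L^1$ density and finitely many atoms.

By duality, part i) says that for all $x,x'\in[a,b]$,

$$\|\varphi(x,\cdot)\|_{L^\infty}\le C,\qquad\|\varphi(x,\cdot)-\varphi(x',\cdot)\|_{L^1}\le C|x-x'|. \tag{2.2}$$

## 3 Estimate and asymptotic results

### 3.1 Known number of jumps

**Estimate.** A least squares estimator is any $\hat f_n=f_{\hat\theta_n}$, where $\hat\theta_n$ is a random element of $\Theta_k$ with

$$\|Y-\Phi\hat f_n\|_n^2\le\min_{\theta\in\Theta_k}\|Y-\Phi f_\theta\|_n^2+o_P(n^{-1}). \tag{3.1}$$

**Asymptotic results.** Let $\gamma_j=\mathfrak f(\tau_j^0,\vartheta_0^j)-\mathfrak f(\tau_j^0,\vartheta_0^{j+1})$. For $\zeta\in L^1$ and $z\in\mathbb R^k$, define $\ell(\zeta,z)\in\mathbb R^d$ to have the entries

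$$\int_{\tau_{j-1}^0}^{\tau_j^0}\partial_\vartheta\mathfrak f(y,\vartheta_0^j)\,\zeta(y)\,dy\quad\text{in position }\vartheta^j,\qquad\gamma_jz_j\quad\text{in position }\tau_j.$$

This is linear in $(\zeta,z)$. Put

$$G(x)=\ell\big(\varphi(x,\cdot),(\varphi(x,\tau_j^0))_{j\le k}\big),\qquad V=P_\infty GG^\top.$$

We check after Lemma S1.1 that $G$ is the gradient of $\theta\mapsto\Phi f_\theta\in L^2$ at $\theta_0$. Thus $V$ is the matrix $V_{\theta_0}$ of FHM.

**Theorem 3.1.** *Let Assumptions A, B and C hold, let $f_0$ have exactly $k$ change points, and let $V$ be nonsingular. Assume at least one of the following:*

**D1:** *$\nu_n=O_P(n^{-1/2})$, as is the case for an i.i.d. design.*

**D2:** *For each $j\le k$ and almost every $x$, the kernel $\varphi$ is continuous at $(x,\tau_j^0)$.*

*Then every estimator (3.1) satisfies*

*(i) $\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{\mathcal D}N(0,\sigma^2V^{-1})$, if $\theta_0$ is an interior point of $\Theta_k$,*

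*(ii) $|\hat\theta_n-\theta_0|=O_P(n^{-1/2})$,*

*(iii) $\|\hat f_n-f_0\|_{L^p}=O_P(n^{-1/(2p)})$ for every $p\in[1,\infty)$,*

*(iv) $\|\Phi\hat f_n-\Phi f_0\|_{L^\infty}=O_P(n^{-1/2})$.*

The interior condition in (i) is necessary when $\sigma>0$. At a boundary point of the convex set $\Theta_k$, the vector $\sqrt n(\hat\theta_n-\theta_0)$ is confined to a fixed half-space.

Condition D1 is the design assumption of Boysen and Munk (2008). For general kernels it can be neither dropped nor replaced by a slower rate.

**Proposition 3.2.** *Let $0<\beta_n\to0$ and $\limsup\sqrt n\,\beta_n=\infty$. There are a kernel satisfying C, a design satisfying B with $\nu_n\le\beta_n$, and a step function $f_0$ with one jump, interior $\theta_0$ and nonsingular $V$, such that each of (i)–(iv) fails for some exact least squares estimator.*

### 3.2 Examples

**Example 3.3 (Arbitrary kernels).** The fixed design $x_i=S^{-1}(i/n)$ satisfies D1, and so does an i.i.d. sample from $s$. In the latter case $(S(x_{(i)}))_{i\le n}$ has the law of $(\Gamma_i/\Gamma_{n+1})_{i\le n}$, where the $\Gamma_i$ are partial sums of independent standard exponential variables. Kolmogorov's inequality gives $\max_{i\le n+1}|\Gamma_i-i|=O_P(\sqrt n)$, and D1 follows.

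**Example 3.4 (Arbitrary designs).** Condition D2 holds for $\varphi(x,y)=\phi(x-y)$, and for $\varphi(x,y)=\phi(xy)$ with $a>0$, whenever $\phi$ is piecewise continuous. This includes all kernels in Sections 4 and 5 of FHM. For these, Assumption B is the only requirement on the design.

---

# Supplementary Material

## S1 Proof of Theorem 3.1

We first prove two lemmata that do not involve the errors. Consistency and asymptotic normality follow in turn. Throughout, $U_j(t)=\{y\in[a,b]:|y-\tau_j^0|\le t\}$.

### S1.1 Some technical lemmata

**Lemma S1.1.** *The map $\theta\mapsto f_\theta$ is Lipschitz from $\Theta_k$ to $L^1$. Moreover, there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for $|\theta-\theta_0|\le t$, $\zeta\in L^1$ and $z\in\mathbb R^k$,*

$$\Big|\int(f_\theta-f_0)\zeta\,dy-(\theta-\theta_0)^\top\ell(\zeta,z)\Big|\le t\,\omega(t)\big(\|\zeta\|_{L^1}+|z|\big)+C\sum_{j=1}^k\int_{U_j(t)}|\zeta-z_j|\,dy. \tag{S1.1}$$

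*Proof.* Put $c_j=\mathfrak f(\cdot,\vartheta^j)-\mathfrak f(\cdot,\vartheta^{j+1})$, so that $f_\theta=\mathfrak f(\cdot,\vartheta^{k+1})+\sum_{j\le k}c_j\mathbf 1_{[a,\tau_j)}$ on $[a,b)$. Changing first the pieces and then the change points gives

$$\int(f_\theta-f_0)\zeta\,dy=\sum_{j=1}^{k+1}\int_{\tau_{j-1}^0}^{\tau_j^0}\big(\mathfrak f(y,\vartheta^j)-\mathfrak f(y,\vartheta_0^j)\big)\zeta\,dy+\sum_{j=1}^k\int_{\tau_j^0}^{\tau_j}c_j\zeta\,dy.$$

This identity holds for any two points of $\Theta_k$. Taking the supremum over $|\zeta|\le1$ gives the Lipschitz property.

Linearizing the first sum in the $\vartheta^j$ causes an error of at most $o(t)\|\zeta\|_{L^1}$, because $\partial_\vartheta\mathfrak f$ is uniformly continuous. In the second sum write

$$c_j\zeta=\gamma_jz_j+(c_j-\gamma_j)z_j+c_j(\zeta-z_j).$$

Here $|c_j|\le C$, and $\sup_{U_j(t)}|c_j-\gamma_j|\to0$ as $t\to0$, uniformly in $|\theta-\theta_0|\le t$. This proves (S1.1). □

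For $\zeta=\varphi(x,\cdot)$ and $z_j=\varphi(x,\tau_j^0)$, the right side of (S1.1) is $o(t)$ in $L^2(dx)$, by Minkowski's inequality and C ii). Hence $G$ is the gradient, as claimed in Section 3.

Assumption C says nothing about the values of $\varphi(\cdot,\tau_j^0)$ at the design points, so we replace them by local averages. Let $\kappa_n=D_n^{1/2}$, so that $n^{-1/2}\le\kappa_n\le\sqrt2$ and $\kappa_n=o_P(1)$. Let $\psi_{nj}(x)$ be the mean of $\varphi(x,\cdot)$ over $U_j(\kappa_n)$. By (2.2) and C ii),

$$|\psi_{nj}|\le C,\qquad\operatorname{Lip}(\psi_{nj})\le C/\kappa_n,\qquad\|\psi_{nj}-\varphi(\cdot,\tau_j^0)\|_{L^2}=o_P(1). \tag{S1.2}$$

With $\psi_n=(\psi_{nj})_{j\le k}$, define

$$G_n(x)=\ell\big(\varphi(x,\cdot),\psi_n(x)\big),\qquad R_{nj}(x,t)=\frac1t\int_{U_j(t)}|\varphi(x,y)-\psi_{nj}(x)|\,dy.$$

Both are bounded by $C$. The next lemma is the only place where D1 or D2 is used.

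**Lemma S1.2.** *(a) $P_nG_nG_n^\top=V+o_P(1)$.*

*(b) If $t_n\ge n^{-1/2}$ are random and $t_n=o_P(1)$, then $\|R_{nj}(\cdot,t_n)\|_n=o_P(1)$.*

*Proof.* (a) By (2.2) and (S1.2), the entries of $G_nG_n^\top$ have Lipschitz constants at most $C/\kappa_n$. By (2.1), replacing $P_n$ with $P_\infty$ costs at most $CD_n/\kappa_n=C\kappa_n$. Since $\|G_n-G\|_{L^2}=o_P(1)$, the claim follows.

(b) Write $R=R_{nj}(\cdot,t_n)$ and first assume D1. By Minkowski's inequality, C ii) and (S1.2), we have $\|R\|_{L^2}=o_P(1)$. By (2.2) and (S1.2), we have $\operatorname{Lip}(R)\le C/t_n+C/\kappa_n\le C\sqrt n$. Thus (2.1), applied to $R^2$, gives

$$\|R\|_n^2\le P_\infty R^2+C\sqrt n\,D_n\|R\|_{L^1}=o_P(1).$$

Now assume D2 and fix $\eta>0$. Let $O_m$ be the interior of the set of $x$ for which $\varphi(x,\cdot)$ oscillates by at most $\eta$ on $U_j(1/m)$. The sets $O_m$ increase to a set of full measure. Hence some $O_m$ contains a finite union $A$ of intervals with $P_\infty\mathbf 1_A>1-\eta^2$. Since $|S_n-S|\le D_n$, we have $P_n\mathbf 1_A=P_\infty\mathbf 1_A+o_P(1)$. As soon as $t_n,\kappa_n\le1/m$, we have $R\le2\eta$ on $A$. Therefore $\|R\|_n^2\le C\eta^2+o_P(1)$, and $\eta$ was arbitrary. □

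### S1.2 Consistency

Recall that $Z_n(y)=n^{-1/2}\sum_i\varepsilon_i\varphi(x_i,y)$, and put

$$\bar Z_n=n^{-1/2}\sum_i\varepsilon_i\psi_n(x_i),\qquad W_n=\ell(Z_n,\bar Z_n)=n^{-1/2}\sum_i\varepsilon_iG_n(x_i).$$

For any function $g$ determined by the design,

$$E_X\Big(n^{-1/2}\sum_i\varepsilon_ig(x_i)\Big)^2=\sigma^2\|g\|_n^2. \tag{S1.3}$$

Hence $\|Z_n\|_{L^1}$, $|\bar Z_n|$ and $|W_n|$ have bounded expectations, and so they are $O_P(1)$. The centered criterion is

$$Q_n(\theta):=n\|Y-\Phi f_\theta\|_n^2-n\|\varepsilon\|_n^2=n\|\Phi(f_\theta-f_0)\|_n^2-2\sqrt n\int(f_\theta-f_0)Z_n\,dy. \tag{S1.4}$$

Since $Q_n(\theta_0)=0$, condition (3.1) implies $Q_n(\hat\theta_n)\le o_P(1)$.

**Lemma S1.3.** *$\hat\theta_n\to\theta_0$ in probability.*

*Proof.* Let $M(\theta)=P_\infty(\Phi f_\theta-\Phi f_0)^2$. The functions $(\Phi f_\theta-\Phi f_0)^2$ are uniformly Lipschitz, so (2.1) and (S1.4) give

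$$M(\hat\theta_n)\le CD_n+Cn^{-1/2}\|Z_n\|_{L^1}+o_P(n^{-1})=o_P(1).$$

By Lemma S1.1, $M$ is continuous on the compact set $\Theta_k$. It therefore suffices to show that $\theta_0$ is its only zero.

If $M(\theta)=0$, then $f_\theta=f_0$ a.e., since $\Phi$ is injective. By the assumption on $\mathfrak f$, the $\Psi$-valued step functions $\sum_j\vartheta^j\mathbf 1_{[\tau_{j-1},\tau_j)}$ and $\sum_j\vartheta_0^j\mathbf 1_{[\tau_{j-1}^0,\tau_j^0)}$ then coincide. The second has $k$ jumps in $(a,b)$, which forces $\theta=\theta_0$. □

### S1.3 Asymptotic normality

**Lemma S1.4.** *Let $\theta_n\in\Theta_k$ be any random sequence that tends to $\theta_0$ in probability, and let $h_n=\sqrt n(\theta_n-\theta_0)$. Then*

$$Q_n(\theta_n)=h_n^\top Vh_n-2h_n^\top W_n+o_P(1+|h_n|^2).$$

*Proof.* Put $H_n=(1+|h_n|^2)^{1/2}$ and $t_n=H_n/\sqrt n=o_P(1)$. We apply (S1.1) with $t=t_n$ to each of the two terms in (S1.4).

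*The quadratic term.* Take $(\zeta,z)=(\varphi(x_i,\cdot),\psi_n(x_i))$ for $i=1,\dots,n$. By Lemma S1.2(b),

$$\big\|\sqrt n\,\Phi(f_{\theta_n}-f_0)-h_n^\top G_n\big\|_n\le CH_n\Big(\omega(t_n)+\sum_j\|R_{nj}(\cdot,t_n)\|_n\Big)=o_P(H_n).$$

Since $\|h_n^\top G_n\|_n\le CH_n$, Lemma S1.2(a) yields

$$n\|\Phi(f_{\theta_n}-f_0)\|_n^2=h_n^\top Vh_n+o_P(H_n^2).$$

*The noise term.* Take $(\zeta,z)=(Z_n,\bar Z_n)$ and use (1.2) with $h=H_n\ge1$. This gives

$$\Big|\sqrt n\int(f_{\theta_n}-f_0)Z_n\,dy-h_n^\top W_n\Big|\le H_n\,\omega(t_n)\,O_P(1)+CH_n^2\sum_jT_{nj},$$

where

$$T_{nj}=\int_a^b|Z_n(y)-\bar Z_{nj}|\,w_{nj}(y)\,dy,\qquad w_{nj}(y)=\frac{\sqrt n}{1+n(y-\tau_j^0)^2}.$$

It remains to show that $T_{nj}$, which does not involve $\theta_n$, is $o_P(1)$.

Fix $L\ge1$. The weight $w_{nj}$ is at most $\sqrt n$, has total mass at most $\pi$, and has mass at most $2/L$ outside $U_j(L/\sqrt n)$. Apply the Cauchy–Schwarz inequality and (S1.3), and then split the integral at $U_j(L/\sqrt n)$. Since $|\varphi-\psi_{nj}|\le C$, we obtain

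$$E_XT_{nj}^2\le\pi\sigma^2\int_a^b\|\varphi(\cdot,y)-\psi_{nj}\|_n^2\,w_{nj}(y)\,dy\le CL\,\|R_{nj}(\cdot,L/\sqrt n)\|_n+\frac CL.$$

The first term on the right is $o_P(1)$ by Lemma S1.2(b), and $L$ is arbitrary. Hence $E_XT_{nj}^2=o_P(1)$, and the conditional Markov inequality gives $T_{nj}=o_P(1)$. □

*Proof (of Theorem 3.1).* Let $\hat h_n=\sqrt n(\hat\theta_n-\theta_0)$, and let $\lambda>0$ be the smallest eigenvalue of $V$. Lemmata S1.3 and S1.4, together with $Q_n(\hat\theta_n)\le o_P(1)$, show that with probability tending to one

$$\lambda|\hat h_n|^2\le2|\hat h_n||W_n|+\tfrac\lambda2\big(1+|\hat h_n|^2\big).$$

On this event $|\hat h_n|\le1+4|W_n|/\lambda$, which proves (ii).

Lemma S1.1 now gives $\|\hat f_n-f_0\|_{L^1}=O_P(n^{-1/2})$. Since $|\hat f_n-f_0|^p\le C^{p-1}|\hat f_n-f_0|$, this implies (iii). By C i) it also implies (iv).

For (i), put $h_n^*=V^{-1}W_n=O_P(1)$. As $\theta_0$ is interior, the point $\theta_n^*=\theta_0+h_n^*/\sqrt n$ lies in $\Theta_k$ with probability tending to one. When it does not, set $\theta_n^*=\theta_0$. Apply Lemma S1.4 to $\hat\theta_n$ and to $\theta_n^*$, complete the square, and use (3.1):

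$$(\hat h_n-h_n^*)^\top V(\hat h_n-h_n^*)=Q_n(\hat\theta_n)-Q_n(\theta_n^*)+o_P(1)\le o_P(1).$$

Thus $\hat h_n=V^{-1}W_n+o_P(1)$.

Finally, the characteristic function $\chi$ of $\varepsilon_1$ satisfies $\log\chi(u)=-\sigma^2u^2/2+o(u^2)$ as $u\to0$. Since $|G_n|\le C$, we have for each $v\in\mathbb R^d$

$$E_Xe^{\mathrm iv^\top W_n}=\prod_{i=1}^n\chi\big(v^\top G_n(x_i)/\sqrt n\big)=\exp\Big(-\frac{\sigma^2}2\,v^\top(P_nG_nG_n^\top)v+o(1)\Big).$$

By Lemma S1.2(a) and bounded convergence, $W_n\xrightarrow{\mathcal D}N(0,\sigma^2V)$. This proves (i). □

## S2 Proof of Proposition 3.2

We put all local information about the jump location on a nowhere dense set of positive measure, and let the design avoid that set.

*The kernel.* Let $[a,b]=[0,1]$. Choose $n_1<n_2<\dots$ with $\beta_{n_m}\le1$ and $\sqrt{n_m}\,\beta_{n_m}\ge8m2^m$. Put $t_m=m/\sqrt{n_m}$ and $q_m=\lceil1/\beta_{n_m}\rceil$, so that $q_mt_m\le2^{-m}/4$.

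For every $m$, remove from $[0,1]$ the open intervals of radius $t_m$ around the points $1/q_m,2/q_m,\dots,1$. The remaining compact set $K$ has measure at least $1/2$. Define

$$\rho(x)=\operatorname{dist}(x,K),\qquad\varphi(x,y)=e^{xy}\,\mathbf 1\{|y-\tfrac12|\ge\rho(x)\}.$$

Since $\operatorname{Lip}(\rho)\le1$, the bounds (2.2) hold with $C=3e$.

For fixed $y_0$, the function $\varphi(x,\cdot)$ is continuous at $y_0$ unless $\rho(x)=|y_0-\frac12|>0$. This excludes at most two points $x$ in each component of $[0,1]\setminus K$, hence a null set. By dominated convergence, $y\mapsto\varphi(\cdot,y)$ is continuous into $L^2$.

If $\Phi\mu=0$, the entire function $x\mapsto\int e^{xy}d\mu(y)$ vanishes a.e. on $K$, and hence identically. All moments of $\mu$ then vanish, so $\mu=0$. Thus Assumption C holds.

*The signal.* Take $\mathfrak f(y,\vartheta)=\vartheta$, $\Psi=[-2,2]$ and the interior point $\theta_0=(1,\frac12,0)$. The components of $G$ are the images under $\Phi$ of $\mathbf 1_{[0,1/2)}$, of the point mass at $\frac12$ and of $\mathbf 1_{[1/2,1)}$. They are linearly independent, so $V$ is nonsingular.

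*The design.* Let $x_i=\lceil q_mi/n\rceil/q_m$ if $n=n_m$, and $x_i=i/n$ for all other $n$. Then Assumption B holds with $s\equiv1$ and $\nu_n\le\beta_n$.

*Failure of the conclusions.* For $n=n_m$ we have $\rho(x_i)\ge t_m$, so $\varphi(x_i,y)=0$ for all $i$ whenever $|y-\frac12|<t_m$. Consequently, neither the law of the data nor the criterion changes when $\tau_1$ varies in $[\frac12-t_m,\frac12+t_m]$.

Take an exact minimizer, and move its change point to $\frac12+t_m$ whenever it falls in this interval. The result is again an exact minimizer, and it satisfies

$$\sqrt{n_m}\,|\hat\theta_{n_m}-\theta_0|\ge m.$$

So (i) and (ii) fail.

Moreover, there is $c>0$ with $\|\Phi f_\theta-\Phi f_0\|_{L^2}\ge c|\theta-\theta_0|$ on $\Theta_1$. Near $\theta_0$ this follows from differentiability and the nonsingularity of $V$. Elsewhere it follows from compactness, as in Lemma S1.3. Hence (iv) fails, and by C i) so does (iii) for $p=1$. □
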